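# Learning the Distribution of Well-Conditioned Gaussian Graphical Models from Small Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider many classes, each with its own centered $p$-dimensional Gaussian graphical model and $n$ observations. The precision matrices are drawn from an unknown distribution, have eigenvalues bounded away from zero and infinity, and need not share any structure. If their nonzero entries are bounded away from zero, we show that one observation per class determines the distribution of the graphs. A number of classes polynomial in $p$ and $1/\varepsilon$ then suffices to estimate, within $\varepsilon$, the frequency of every edge, the distribution of every neighborhood, and the risk of any given graph selection rule. For small classes, a power of $p$ is unavoidable in general. Under the same assumptions, the class size needed to identify the distribution of the weights on an admissible graph is exactly its generic completion rank. Without the lower bound on the signals, the identifiability threshold for graphs of maximum degree $d$ is exactly $d+1$, even for the frequency of one edge.

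## 1 Introduction

A Gaussian graphical model (GGM) encodes conditional independence through the zeros of a precision matrix. Recovering one sparse graph on $p$ variables takes at least of order $\log p$ observations [23].

Data are often divided into classes, such as patients, tissues or years, that have different networks. Joint estimation aims to compensate for small classes by using many of them. Penalized methods [12, 7, 18, 4] and Bayesian methods [16, 10] do so by postulating how the classes resemble one another. Gan, Yang, Narisetty and Liang [10] express this resemblance through a group spike and slab prior and select edges by posterior inclusion probabilities. For $K$ classes and degree $d$, their guarantees require $n\gtrsim\max(d^2,K)\log p$ observations in every class.

In this paper, we ask whether the resemblance can instead be learned, from classes too small for any single network to be estimated. In Bayesian terms, the question is how large the classes must be for the data to determine the prior, and with it the correct inclusion probabilities. The difficulty is that continuous mixtures of centered multivariate Gaussians are not identifiable in general.

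For centered Gaussian classes with bounded spectra, we obtain the following exact class sizes for identifiability.

| Assumption | Distribution of the graphs | Distribution of the precision matrices |
|---|---|---|
| Nonzero entries bounded away from zero | $n=1$, for all graphs | $n=$ the largest generic completion rank of the graphs (necessary for admissible graphs) |
| Arbitrarily weak entries, degree at most $d$ | $n=d+1$ | $n=d+1$ |

The main tool is a stability inequality whose constant grows only polynomially with $p$. Under the first assumption, it shows that local features of the graph distribution can be estimated from polynomially many classes of size one, even if no two classes have the same graph.

Section 2 describes the model and the estimators. Section 3 states the results and compares them with earlier work. All proofs are in the Supplementary Material.

## 2 Method

### 2.1 Bayesian Formulation

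Let $p\ge2$, and let $\pi$ be an unknown distribution on $p\times p$ precision matrices, called the *population*. Independently for $k=1,\dots,K$,

$$\Theta_k\sim\pi,\qquad Y_{k,1},\dots,Y_{k,n}\mid\Theta_k\ \overset{\text{iid}}{\sim}\ N_p(0,\Theta_k^{-1}).$$

We write $Y\in\mathbb R^{p\times n}$ for the data of a generic class and $\Theta=(\theta_{ij})$ for its precision matrix. The graph of $\Theta$ is $G(\Theta)$, and $N(i)$ is the neighborhood of node $i$. The density of $Y$ given $\Theta$ is

$$f_\Theta(Y)=(2\pi)^{-pn/2}\det(\Theta)^{n/2}\exp\{-\operatorname{tr}(YY^T\Theta)/2\}.$$

### 2.2 Parameter Estimation

A *pattern of order $r$* is an event

$$E=\{\Theta:\operatorname{sign}\theta_{i_lj_l}\in S_l,\ l=1,\dots,r\},\qquad i_l\ne j_l,\quad S_l\subseteq\{-1,0,1\}.$$

Examples are the presence of an edge, the presence of a triangle, and the event $G(\Theta)=G$.

We want to estimate $\mathbb E[1_E(\Theta)h(Y)]$ for a given bounded function $h$, although $1_E(\Theta)$ is never observed. Call $g$ an *$\varepsilon$-surrogate* for $(E,h)$ if

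$$\big|\mathbb E_\Theta\, g(Y)-1_E(\Theta)\,\mathbb E_\Theta\, h(Y)\big|\le\varepsilon \tag{2.1}$$

for every $\Theta$ in the parameter space. A surrogate does not depend on $\pi$. Our estimator is $K^{-1}\sum_k g(Y_k)$, and the choice $h=1$ estimates $\pi(E)$.

### 2.3 Structure Recovery

If $\pi$ were known, edges would be selected using the inclusion probabilities

$$P^\pi_{ij}(Y)=\mathbb P_\pi(\theta_{ij}\ne0\mid Y).$$

More generally, a *selection rule* $\hat G$ is a measurable map from the data of one class to a graph. Its risk is the expected number of wrongly included or omitted edges,

$$\mathrm{Risk}(\hat G)=\sum_{i<j}\Big\{\mathbb E\,\hat G_{ij}(Y)+\mathbb E\big[1\{\theta_{ij}\ne0\}\,(1-2\hat G_{ij}(Y))\big]\Big\}. \tag{2.2}$$

Each term has the form considered in Section 2.2. Surrogates therefore allow rules to be compared by their selection error without knowledge of any true graph.

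## 3 Theoretical Guarantees

**Notations.** For a finite signed measure $\mu$ on precision matrices, $f_\mu=\int f_\Theta\,d\mu$, and $\mu_E$ is the restriction of $\mu$ to $E$. Its variation measure is $|\mu|$, with total mass $\|\mu\|$. We write $\|\cdot\|_1$ for the $L^1$ norm of a function and $|\cdot|$ for the Euclidean norm of a vector. Two populations are *equivalent* if $f_\pi=f_{\pi'}$. No number of classes can distinguish equivalent populations.

### 3.1 Conditions

Fix $M>1$ and $0<\kappa\le1$.

**(A.1) Eigenvalue condition:** the eigenvalues of $\Theta$ lie in $[1/M,M]$.

**(A.2) Signal condition:** every nonzero off-diagonal entry satisfies $|\theta_{ij}|\ge\kappa$.

Let $\mathcal T=\mathcal T_p(M,\kappa)$ be the compact set of matrices satisfying both. Columns have norm at most $M$, so all degrees in $\mathcal T$ are at most $d_0=\lfloor M^2/\kappa^2\rfloor$. The union of the graphs in a population may nevertheless be complete. A graph is *admissible* if it is the graph of a matrix satisfying both conditions with strict inequalities.

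### 3.2 The Distribution of the Graphs

**Theorem 1.** *There are $C\ge1$ and $c\in(0,1/2]$, depending only on $(M,\kappa)$, such that the following holds for all $p\ge2$ and $n\ge1$. For every signed measure $\mu$ on $\mathcal T$ with $\|\mu\|\le1$ and every pattern $E$ of order $r$,*

$$\|f_{\mu_E}\|_1\le(Cp)^2\,\|f_\mu\|_1^{\,c^r}. \tag{3.1}$$

*In particular, equivalent populations on $\mathcal T$ give the same joint distribution to $(G(\Theta),Y)$. Any two populations on $\mathcal T$ satisfy*

$$\mathbb E_\pi\big|P^\pi_{ij}(Y)-P^{\pi'}_{ij}(Y)\big|\le3(Cp)^2\|f_\pi-f_{\pi'}\|_1^c. \tag{3.2}$$

Thus any prior on $\mathcal T$ that reproduces the distribution of the data yields the correct inclusion probabilities, even if it is wrong about the weights. The next result avoids estimating the $pn$-dimensional density $f_\pi$.

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1)$ and $n\ge1$. For every pattern $E$ of order $r$ and every measurable $h$ with $|h|\le1$, there is an $\varepsilon$-surrogate on $\mathcal T$ bounded by $(p/\varepsilon)^{C_r}$, where $C_r$ depends only on $(M,\kappa,r)$.*

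*Consequently, for every population on $\mathcal T$, each of the following is achieved with probability at least $1-\delta$. The constant $C$ depends only on $(M,\kappa)$, and on $r$ in (i).*

*(i) If $K\ge(p/\varepsilon)^C\log(2/\delta)$, the probabilities of all patterns of order $r$ are estimated within $\varepsilon$.*

*(ii) If $K\ge(p/\varepsilon)^C\log(2/\delta)$, the distribution of $N(i)$ is estimated within $\varepsilon$ in total variation for every $i$.*

*(iii) If $\mathcal D$ is a fixed finite set of selection rules and $K\ge(p/\varepsilon)^C\log(2|\mathcal D|/\delta)$, all their risks are estimated within $\varepsilon$. The rule with the smallest estimated risk is then within $2\varepsilon$ of the best in $\mathcal D$.*

For small classes, the power of $p$ cannot be replaced by a logarithm, and its exponent must grow as $\kappa$ decreases.

**Theorem 3.** *For every integer $a\ge1$ there are $\kappa,c>0$ with the following property. For all large $p$ and all $n\le c\log p$, any estimator of $\pi(\theta_{12}\ne0)$ based on $K\le cp^a$ classes has, for some population on $\mathcal T_p(2,\kappa)$, an error of at least $1/2$ with probability at least $1/4$.*

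### 3.3 The Distribution of the Weights

The *generic completion rank* $\operatorname{gcr}(G)$ is the smallest $n$ for which

$$\mathcal V_n(G)=\big\{\big((XX^T)_{ij}\big)_{i=j\text{ or }ij\in G}:X\in\mathbb R^{p\times n}\big\}$$

has nonempty interior [21, 11, 5]. It is at most 2 for forests, at most 4 for planar graphs, and at most $d+1$ for graphs of maximum degree $d$ [11]. It equals $d+1$ for a clique on $d+1$ vertices.

**Theorem 4.** *(a) Let $\pi$ be a population on $\mathcal T$, and suppose $n\ge\operatorname{gcr}(G)$ for every graph of positive probability. Then no other population on $\mathcal T$ is equivalent to $\pi$. Conversely, if $G$ is admissible and $n<\operatorname{gcr}(G)$, there are distinct equivalent populations on $\mathcal T$ under which the graph is always $G$.*

*(b) Suppose $\pi$ is a population on $\mathcal T$ with degrees at most $d$, and $n\ge d+1$. For $\varepsilon,\delta\in(0,1)$, the distributions of all columns of $\Theta$ can be estimated within $\varepsilon$ in 1-Wasserstein distance, with probability at least $1-\delta$, from $K\ge C_\varepsilon\,p^C\log(2/\delta)$ classes. Here $C$ depends on $(M,\kappa)$, and $C_\varepsilon$ also on $\varepsilon$. If $n\le d$ and the clique on $d+1$ vertices is admissible, even $\mathbb E\,\theta_{11}$ is not identifiable over these populations.*

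**Remark.** The graph $K_{5,5}$ has generic completion rank 5 and maximum likelihood threshold 4 [5]. For small $\kappa$ and $n=4$, every class with this graph almost surely has a maximum likelihood estimate, yet the population is not identifiable.

### 3.4 Arbitrarily Weak Signals

Without (A.2), the graphs require the same class size as the weights.

**Theorem 5.** *Let $1\le d<p$. Consider the populations that satisfy (A.1) and have degrees at most $d$.*

*(a) If $n\ge d+1$, no two distinct such populations are equivalent. If $n\le d$, there are two equivalent ones with different values of $\pi(\theta_{12}\neq0)$.*

*(b) If $n\ge d+2$ and $\varepsilon,\delta\in(0,1)$, the distributions of all columns can be estimated within $\varepsilon$ in 1-Wasserstein distance, with probability at least $1-\delta$, from $K\ge p^C/\delta$ classes. Here $C$ depends only on $(d,M,\varepsilon)$.*

### 3.5 Comparisons with Existing Works

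Gan et al. [10] estimate every $\Theta_k$ and allow shrinking signals and non-Gaussian data, at the price of large classes. Ren et al. [18] also need class sizes that grow with $\log p$. Zhang, Zheng and Honorio [26] recover a support union with $n\gtrsim(\log p)/K$. They assume that the classes are random perturbations of one sparse incoherent matrix whose inverse is close to the pooled covariance. Our results need no common matrix, common support or incoherence, and they give the frequencies of structures. They rely on Gaussianity and do not recover individual graphs.

Finite Gaussian mixtures are identifiable [25]. The work on grouped samples in [22] and on mixtures of GGMs in [13] also concerns finitely many components. For one known graph, sufficiency in Theorem 4(a) is the classical argument for exponential families [3], and related results hold for random coefficient regressions with known regressors [2]. The new step in our setting is the separation of unknown graphs when the mixing distribution itself need not be identifiable. Separated components of Gaussian location mixtures are studied in [1], and populations of binomial parameters in [20].

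Passing from a modulus of continuity to an estimator follows Donoho and Liu [9]. Combining duality with the three-circles theorem is an idea from population recovery [15, 17]. We also use Pólya's representation by the Borel transform [6], the theory of nonradiating sources [8], and the fact that $d+1$ generic measurements determine a given $d$-sparse vector [24]. The goal of learning the prior goes back to Robbins [19].

The thresholds on $n$ for identifiability are exact, but the exponents of $p$ in the upper and lower bounds do not match. The surrogates come from an existence argument, and we make no claim about practical efficiency. Whether Theorem 5(b) holds at $n=d+1$ remains open.

---

# Supplementary Material

## 1 Proofs of the Main Results

The constants $C,c>0$ may change from line to line and never depend on $p$ or $K$. Lemmas 6–8 are stated and proved in Section 2 of this supplement.

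### 1.1 Proof of Theorem 1

Let $\eta\in(0,1]$ be any upper bound on $\|f_\mu\|_1$. First take $E=\{\theta_{ij}>0\}$ and $U=\{i,j\}$.

**Step 1. Reduce to two dimensions.** Write $Y=(y,z)$, where $y\in\mathbb R^2$ holds coordinates $U$ of the first observation and $z$ holds all other data. Let $z'$ be the remaining coordinates of the first observation. Then

$$f_\Theta(y,z)=f_\Theta(z)\,\phi_{b,A}(y),\qquad A=\Theta_{UU},\quad b=-A^{-1}\Theta_{UU^c}z',$$

where $f_\Theta(z)$ is the marginal density and $\phi_{b,A}$ is the $N_2(b,A^{-1})$ density. The spectrum of $A$ lies in $[1/M,M]$, and its off-diagonal entry is $\theta_{ij}$ itself. By (A.2), the off-diagonal part of each row of $\Theta$ has $\ell_1$ norm at most $M^2/\kappa$. Hence $|b|\le Ct$ whenever $\|z'\|_\infty\le t$.

For such $z$, put $m(z)=\int f_\Theta(z)\,d|\mu|$. Apply Lemma 6 to the image of $f_\Theta(z)\mu(d\Theta)/m(z)$ under $\Theta\mapsto(b,A)$. This gives

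$$\int|f_{\mu_E}(y,z)|\,dy\le e^{C(1+t^2)}\,m(z)^{1-c}\Big(\int|f_\mu(y,z)|\,dy\Big)^c.$$

**Step 2. Integrate over $z$.** Use Hölder's inequality and $\int m\le1$. The region $\|z'\|_\infty>t$ has probability at most $2pe^{-t^2/(2M)}$ under every $\Theta$. Therefore

$$\|f_{\mu_E}\|_1\le e^{C(1+t^2)}\eta^c+2pe^{-t^2/(2M)}.$$

Taking $t^2=\frac{c}{2C}\log(1/\eta)$ yields $\|f_{\mu_E}\|_1\le Cp\,\eta^c$ with new constants, where we may assume $c\le1/2$.

**Step 3. Treat general patterns.** Changing the sign of coordinate $j$ gives the same bound for $\{\theta_{ij}<0\}$. Every other pattern of order one follows by sums and differences of these two functions and $f_\mu$. Restriction does not increase $\|\mu\|$, so we can iterate:

$$\|f_{\mu_E}\|_1\le(Cp)^{1+c+\dots+c^{r-1}}\eta^{c^r}\le(Cp)^2\eta^{c^r}.$$

This proves (3.1).

Taking $\mu=(\pi-\pi')/2$ and $E=\{G(\Theta)=G\}$ proves the claim about equivalent populations. For (3.2), take $E=\{\theta_{ij}\ne0\}$, so that $P_{ij}^\pi=f_{\pi_E}/f_\pi$. Since $0\le P^{\pi'}_{ij}\le1$,

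$$\int f_\pi\,|P^\pi_{ij}-P^{\pi'}_{ij}|\le\|f_{\pi_E}-f_{\pi'_E}\|_1+\|f_\pi-f_{\pi'}\|_1.$$

Now apply (3.1) and $\|f_\pi-f_{\pi'}\|_1\le2$. ∎

### 1.2 Proof of Theorem 2

The function $\psi(\Theta)=1_E(\Theta)\mathbb E_\Theta h$ is continuous on $\mathcal T$, because (A.2) makes $E$ both open and closed in $\mathcal T$. Suppose no $\varepsilon$-surrogate is bounded by $B$. Then $\psi$ is at uniform distance at least $\varepsilon$ from the convex set $\{\Theta\mapsto\mathbb E_\Theta g:|g|\le B\}$. The Hahn–Banach and Riesz theorems give $\mu$ with $\|\mu\|\le1$ and

$$\int\psi\,d\mu\ \ge\ \varepsilon+\sup_{|g|\le B}\int gf_\mu\ =\ \varepsilon+B\|f_\mu\|_1.$$

The left side is at most $\|f_{\mu_E}\|_1\le1$. Thus $\|f_\mu\|_1\le1/B$, and Theorem 1 gives $\varepsilon\le(Cp)^2B^{-c^r}$. This is false for $B=(p/\varepsilon)^{C_r}$ with $C_r$ large.

For (i), use $\varepsilon/2$-surrogates. By Hoeffding's inequality, each sample average differs from its mean by more than $\varepsilon/2$ with probability at most $2\exp\{-K\varepsilon^2/(8B^2)\}$. A union bound over the at most $(8p^2)^r$ patterns finishes the argument.

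For (ii), inclusion–exclusion and $|N(i)|\le d_0$ give

$$1\{N(i)=S\}=\sum_{T\supseteq S,\ |T|\le d_0}(-1)^{|T\setminus S|}\,1\{T\subseteq N(i)\}, \tag{S.1}$$

where $i\notin T$. There are at most $p^{d_0}$ sets $S$ or $T$, and each event on the right is a pattern of order at most $d_0$. Apply (i) with accuracy $\varepsilon p^{-2d_0}/2$, and take a nearest probability vector in $\ell_1$.

For (iii), estimate each term of (2.2) within $\varepsilon/p^2$ in the same way, with a union bound over terms and rules. ∎

### 1.3 Proof of Theorem 3

Let $\ell=2a+1$. For $J=\{j_1<\dots<j_\ell\}\subseteq\{3,\dots,p\}$ and signs $s_0,\dots,s_\ell$, define a covariance matrix $\Sigma$ with unit diagonal. Its entries along the path $1,j_1,\dots,j_\ell,2$ are $s_0/8,\dots,s_\ell/8$. We set $\Sigma_{12}=b_0$, chosen next, and all other entries are zero.

The matrix $\Sigma_{JJ}$ is tridiagonal, and its determinant does not depend on the signs. By the cofactor formula,

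$$\Sigma_{1J}\Sigma_{JJ}^{-1}\Sigma_{J2}=b_0\prod_ls_l$$

for a number $b_0$ with $0<|b_0|<1/8$. This defines $b_0$. The conditional covariance of variables 1 and 2 given the rest is $b_0(1-\prod_l s_l)$, so $\theta_{12}=0$ exactly when $\prod_ls_l=1$.

By Gershgorin's theorem, the spectrum of $\Sigma$ lies in $[3/4,5/4]$. The nonzero entries of $\Sigma^{-1}$ take finitely many values, independent of $p$. Hence $\Sigma^{-1}\in\mathcal T_p(2,\kappa)$ for some $\kappa>0$ depending only on $a$.

Under $\pi_\pm$, choose $J$ uniformly and choose the signs uniformly subject to $\prod_ls_l=\pm1$. The frequency of the edge $(1,2)$ is then 0 or 1, respectively.

Let $Q$ be the standard Gaussian law on $\mathbb R^{p\times n}$. Let $\Delta_J$ be the difference of the two densities given $J$, taken relative to $Q$. It depends only on the rows in $\{1,2\}\cup J$. Deleting a variable in $J$ removes two signs and leaves the others uniform under both populations. Integrating $\Delta_J$ over that row therefore gives zero, so the $\Delta_J$ are orthogonal in $L^2(Q)$.

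Each Gaussian likelihood ratio has second moment $\det(\Sigma(2I-\Sigma))^{-n/2}\le(16/15)^{(\ell+2)n/2}$. Consequently

$$\tfrac12\|f_{\pi_+}-f_{\pi_-}\|_1\le(16/15)^{(\ell+2)n/4}\binom{p-2}{\ell}^{-1/2}\le Cp^{-a}$$

for $n\le c\log p$. With $K\le cp^a$ classes, the total variation distance is at most $1/2$. The two-point testing bound proves the theorem. ∎

### 1.4 Proof of Theorem 4

**Part (a), sufficiency.** Let $\pi'$ be equivalent to $\pi$, and let $\mu$ be the restriction of $\pi-\pi'$ to $\{G(\Theta)=G\}$. Theorem 1 gives $f_\mu=0$. In particular, $G$ has the same probability under both populations. If that probability is positive, the Laplace transform of the compactly supported measure $\det(\Theta)^{n/2}\mu$ vanishes on $\mathcal V_n(G)$, up to a rescaling of coordinates. This set has nonempty interior and the transform is entire, so $\mu=0$.

**Part (a), necessity.** We use the following construction. Suppose $\rho\ne0$ is a signed measure on a compact set of precision matrices, and

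$$\int e^{-\operatorname{tr}(XX^T\Theta)/2}\,d\rho(\Theta)=0\quad\text{for every $X$ with $n$ columns}. \tag{S.2}$$

Put $w(\Theta)=\det(\Theta)^{-n/2}$ and $\mu=w\rho$. Then $f_\mu=0$, so $\mu$ has total mass zero. Its normalized positive and negative parts are distinct equivalent populations.

If $n<\operatorname{gcr}(G)$, the semialgebraic set $\mathcal V_n(G)$ has empty interior and lies in the zero set of a nonzero polynomial. So a nonzero constant-coefficient differential operator $D$, acting on the diagonal and edge entries of $\Theta$, annihilates all the exponentials in (S.2). Take a nonzero smooth bump $\chi$ supported near a matrix witnessing admissibility. Then $\rho=D^*\chi$ satisfies (S.2). It is nonzero, because its Fourier transform is a product of two nonzero entire functions.

**Part (b), necessity.** Work with matrices of size $n+1\le d+1$, and pad them with an identity block. The clique on $n+1$ vertices is admissible by eigenvalue interlacing. Put $\partial_{ij}=\frac{1+\delta_{ij}}2\,\partial/\partial\theta_{ij}$ and $D_I=\det(\partial_{ij})_{i,j\in I}$. Write $D$ for the full determinant. It annihilates the exponentials in (S.2), since $\det XX^T=0$.

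The function $w$ is a constant multiple of the integral of these exponentials over $X$. Differentiating under the integral gives

$$D_Iw=(-1/2)^{|I|}\,w\ \mathbb E_\Theta\det(Y_IY_I^T), \tag{S.3}$$

where $Y_I$ consists of the rows in $I$. This is zero for $|I|=n+1$ and has a constant nonzero sign for $|I|\le n$.

Take $\rho=D^*\chi$ with $\chi\ge0$. Since $D$ is affine in $\partial_{11}$ and $Dw=0$,

$$\int\theta_{11}\,d\mu=\int\chi\,D(\theta_{11}w)=\int\chi\,D_{\{2,\dots,n+1\}}w\ne0.$$

**Part (b), estimation.** We may assume $d\le d_0$ and use only $d+1$ observations per class. Apply Lemma 8 with $w_S=1\{N(i)=S\}$. On this event $\theta^S=\theta$.

For $|S|\le d$, mixing measures over the precision matrix $\Omega$ of the variables in $U=\{i\}\cup S$ are identifiable, by the Laplace transform argument above for a clique. By Hahn–Banach, the functions $\Omega\mapsto\mathbb E_\Omega h(Y_U)$ with $h$ bounded are therefore uniformly dense in the continuous functions on the set defined by (A.1).

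Choose $h_{|S|,a}$ whose mean approximates $\chi_a(\theta^S)$ within $\varepsilon/(16MN_0)$. These are finitely many functions, independent of $p$. Since the events $\{N(i)=S\}$ are disjoint,

$$\sum_{S,a}\Big|b_{S,a}-\mathbb E\big[1\{N(i)=S\}\,h_{|S|,a}(Y_U)\big]\Big|\le\frac{\varepsilon}{16M}.$$

Expand the indicators by (S.1), and use the surrogates of Theorem 2 after rescaling $h_{|S|,a}$. With $K\ge C_\varepsilon p^C\log(2/\delta)$, Hoeffding's inequality bounds the total estimation error by $\varepsilon/(16M)$ for all $i$, with probability at least $1-\delta$. Lemma 8 completes the proof. ∎

### 1.5 Proof of Theorem 5

**Part (a), sufficiency.** Let $\rho$ be a compactly supported signed measure on symmetric matrices with at most $d$ nonzero off-diagonal entries per column. We show by induction on the dimension $p$ that (S.2) with $n\ge d+1$ forces $\rho=0$. Applying this to $\det(\Theta)^{n/2}(\pi-\pi')$ proves the claim. The case $p=1$ is uniqueness of the Laplace transform.

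Let $x_1,\dots,x_p\in\mathbb R^n$ be the rows of $X$, and let $X'$ consist of the first $p-1$ of them. Let $\Theta'$ be the leading block of $\Theta$, and let $\beta$ be the off-diagonal part of the last column. With $v=X'^T\beta$,

$$\operatorname{tr}(XX^T\Theta)=\operatorname{tr}(X'X'^T\Theta')+\theta_{pp}|x_p|^2+2\,v\cdot x_p.$$

Fix $X'$ and $\sigma>0$. Let $\nu$ be the image under $\Theta\mapsto v$ of

$$e^{-\operatorname{tr}(X'X'^T\Theta')/2-\sigma\theta_{pp}/2}\,\rho(d\Theta).$$

It is carried by the proper subspaces $H_T=\operatorname{span}(x_j:j\in T)$, $|T|\le d$. By (S.2), its Laplace transform vanishes on the sphere $|x_p|^2=\sigma$. Lemma 7 gives $\nu=0$.

Next we recover $\beta$ from $v$. For almost every $X'$, any $d$ or fewer rows are linearly independent. Fix $\beta$ and a set $T$ with $|T|\le d$ that misses some $j\in\operatorname{supp}\beta$. Given the other rows, the condition $X'^T\beta\in H_T$ confines $x_j$ to a proper affine subspace, so it holds only on a null set.

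By Fubini's theorem, for almost every $X'$ and $|\rho|$-almost every $\Theta$, the vector $\beta$ is thus the unique $d$-sparse solution of $X'^T\beta=v$. In particular it is a Borel function of $v$. Hence $\nu=0$ implies, for every Borel set $B$,

$$\int1_B(\beta)\,e^{-\sigma\theta_{pp}/2}\,e^{-\operatorname{tr}(X'X'^T\Theta')/2}\,d\rho=0.$$

This holds for almost every $X'$, and then for every $X'$ by continuity. By induction, the image of $1_B(\beta)e^{-\sigma\theta_{pp}/2}\rho$ under $\Theta\mapsto\Theta'$ is zero. As $B$ and $\sigma$ are arbitrary, $\rho=0$.

**Part (a), necessity.** Use matrices of size $n+1\le d+1$, padded with an identity block, and the operators of (S.3). Let $\chi\ge0$ be a smooth bump supported near the identity and positive there. Put $\rho=D(|\theta_{12}|\chi)$ in the sense of distributions. It satisfies (S.2).

The operator $D$ is quadratic in $\partial_{12}$ with leading coefficient $-D_I$, where $I=\{3,\dots,n+1\}$ and $D_\emptyset=1$. Therefore

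$$\rho=-\tfrac12(D_I\chi)\,\delta_0(\theta_{12})+\text{a bounded, compactly supported function},$$

which is a finite signed measure. Integrating by parts within the hyperplane $\theta_{12}=0$ and using (S.3), the measure $\mu=w\rho$ satisfies

$$\mu(\theta_{12}=0)=\frac{(-1)^{n}}2\int_{\theta_{12}=0}\chi\,D_Iw\ne0.$$

Its normalized positive and negative parts are the required populations.

**Part (b).** Fix $i$ and use the notation of Lemma 8.

**Step 1. Construct the weights.** The residual $r^S=\Sigma\theta^S-e_i=\Sigma(\theta^S-\theta)$ vanishes on $U$. Thus $\theta^S$ is the projection of $\theta$ onto the vectors supported on $U$, in the inner product defined by $\Sigma$. It follows that

$$M^{-1}|r^S|\le|\theta^S-\theta|\le M|r^S|,\qquad|\theta^S-\theta|\le M|\theta_{U^c}|.$$

Choose continuous $\alpha,\gamma:[0,\infty)\to[0,1]$ as follows. The function $\alpha$ is 0 on $[0,1]$ and 1 on $[2,\infty)$. The function $\gamma$ is 1 on $[0,\frac1{8M}]$ and 0 on $[\frac1{4M},\infty)$. For $t>0$, put

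$$w_{S,t}=\gamma(|r^S|/t)\prod_{j\in S}\alpha(|\theta^S_j|/t).$$

If $w_{S,t}>0$, then $|\theta^S-\theta|<t/4$ and $S=\{j\ne i:|\theta_j|>t/2\}$. So at most one $S$ has positive weight. If no $|\theta_j|$ with $j\ne i$ lies in $(t/(8M^3d),3t)$, the inequalities above show that this $S$ has weight 1.

Choose $\lceil8Md/\varepsilon\rceil$ values $t\le\varepsilon$ for which these intervals are disjoint, and let $w_S$ be the average of $w_{S,t}$ over them. At most $d$ intervals contain some $|\theta_j|$. Hence the weights satisfy the hypotheses of Lemma 8.

**Step 2. Approximate by polynomials.** Put $A=\Sigma_{UU}$ and

$$v=\det(A)\,\theta^S,\qquad W_S=\prod_{j\in S}v_j^2,\qquad\varrho=\det(A)^2|r^S|^2=\sum_{j\notin U}(\Sigma v)_j^2.$$

The entries of $v$ are cofactors of $A$. Since $w_S$ vanishes when some $|\theta_j^S|$, $j\in S$, is small,

$$w_S\,\chi_a(\theta^S)=W_S\,H_{|S|,a}(A,\varrho)$$

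for finitely many continuous functions $H_{|S|,a}$ on compact sets that do not depend on $p$.

We claim that $\sum_SW_S\le C(d,M)$. Every term in the expansion of the cofactor $v_j$ contains the entries of $\Sigma$ along a path from $j$ to $i$ inside $U$. A union of such paths, one for each $j\in S$, contains a spanning tree of $U$. All entries are bounded by $M$, so

$$W_S\le C\sum_{\text{trees on }U}\ \prod_{jl\in\text{tree}}\Sigma_{jl}^2.$$

For each rooted tree shape, sum over the vertex labels starting from the leaves and use $\sum_l\Sigma_{jl}^2\le M^2$. This proves the claim.

By the Weierstrass theorem, we may now replace each $H_{|S|,a}$ by a polynomial independent of $p$, changing the $b_{S,a}$ by at most $\varepsilon/(16M)$ in total.

**Step 3. Estimate the polynomials.** It suffices to estimate terms $P(A)\varrho^k$ with $P$ a polynomial. If $\xi$ is a standard Gaussian vector supported on $U^c$, then

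$$\varrho^k=\mathbb E_\xi(\xi^T\Sigma v)^{2k}/(2k-1)!!.$$

For fixed $\xi$, the quantity $P(A)(\xi^T\Sigma v)^{2k}$ is a fixed polynomial in the covariance matrix of $(Y_U,\xi^TY)$, which has at most $d+2$ variables.

With $d+2$ observations, every such polynomial has an unbiased estimator that is a polynomial in the scatter matrix. Indeed, expectation maps the finite-dimensional space of polynomials of a given maximal degree to itself. This map is injective by completeness of the nonsingular Wishart family, so it is onto.

Averaging the estimator over $\xi$ gives an unbiased statistic with second moment at most $p^C$. There are at most $Cp^{d+1}$ triples $(i,S,a)$. Chebyshev's inequality and a union bound show that $K\ge p^C/\delta$ makes the total sampling error at most $\varepsilon/(16M)$ for every $i$, with probability at least $1-\delta$. Lemma 8 completes the proof. ∎

## 2 Other Proofs

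**Lemma 6.** *Let $\nu$ be a signed measure with $\|\nu\|\le1$ on pairs $(b,A)$. Suppose that $b\in\mathbb R^2$ has $|b|\le R$, that $A$ is symmetric with spectrum in $[1/M,M]$, and that $A_{12}\notin(0,\kappa)$. Put*

$$F=\int\phi_{b,A}\,d\nu,\qquad F_+=\int_{A_{12}\ge\kappa}\phi_{b,A}\,d\nu.$$

*Then $\|F_+\|_1\le e^{C(1+R^2)}\|F\|_1^c$, where $C>0$ and $c\in(0,1)$ depend only on $(M,\kappa)$.*

**Proof.** Let $\eta\in(0,1]$ be any upper bound on $\|F\|_1$. Both $F$ and $F_+$ extend to entire functions on $\mathbb C^2$.

**Step 1. Bound $F$ at complex points.** The Fourier transform satisfies

$$|\hat F(\xi)|\le\min\{\eta,e^{-|\xi|^2/(2M)}\}\le\eta^{1/2}e^{-|\xi|^2/(4M)}.$$

Fourier inversion gives the first bound below, and the formula for $\phi_{b,A}$ gives the second:

$$|F(x)|\le C\eta^{1/2}e^{M|x|^2},\qquad|F_+(x)|\le Ce^{M|x|^2},\qquad x\in\mathbb C^2. \tag{S.4}$$

**Step 2. Choose a separating direction.** Let $u_0=(1,\sqrt{-1})$, and fix $u\in\mathbb C^2$ with $|u-u_0|\le\kappa/(16M)$. For $s\in\mathbb C$,

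$$\phi_{b,A}(su)=\phi_{b,A}(0)\,e^{qs^2+\lambda s},\qquad q=-u^TAu/2,\quad\lambda=b^TAu.$$

Here $\phi_{b,A}(0)\le M$, $|q|\le2M$ and $|\lambda|\le2MR$. At $u=u_0$ we have $\operatorname{Im}q=-A_{12}$, and in general $|\operatorname{Im}q+A_{12}|\le\kappa/8$. According as $A_{12}\ge\kappa$ or $A_{12}\le0$, the point $q$ therefore lies in

$$Z_+=\{|\zeta|\le2M,\ \operatorname{Im}\zeta\le-7\kappa/8\}\quad\text{or}\quad Z_-=\{|\zeta|\le2M,\ \operatorname{Im}\zeta\ge-\kappa/8\}.$$

Let $\mathcal O$ be the set of points at distance more than $\kappa/8$ from $Z_+\cup Z_-$. It is the complement of two disjoint compact convex sets, so it is connected. Let $\Gamma\subset\mathcal O$ be the boundary of the $\kappa/4$-neighborhood of $Z_+$. This curve encloses $Z_+$ and not $Z_-$.

**Step 3. Separate the two parts.** Write $F(su)=h_0(s^2)+s\,h_1(s^2)$. For $j=0,1$,

$$h_j(\sigma)=\int\phi_{b,A}(0)\,e^{q\sigma}\sum_{k\ge0}\frac{\lambda^{2k+j}\sigma^k}{(2k+j)!}\,d\nu.$$

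By (S.4) and $|u|^2\le3$, we have $|h_j(\sigma)|\le C\eta^{1/2}e^{3M|\sigma|}$. For $h_1$ on $|\sigma|\le1$, this uses the maximum principle. Define

$$B_j(\zeta)=\int\phi_{b,A}(0)\sum_{k\ge0}\frac{k!\,\lambda^{2k+j}}{(2k+j)!\,(\zeta-q)^{k+1}}\,d\nu.$$

Since $k!/(2k)!\le1/k!$, this function is holomorphic on $\mathcal O$ and bounded there by $e^{C(1+R^2)}$. On the half-plane $\operatorname{Re}\zeta\ge3M+1$, it equals $\int_0^\infty e^{-\zeta\sigma}h_j(\sigma)\,d\sigma$, and so it is bounded there by $C\eta^{1/2}$.

Apply Hadamard's three-circles theorem along finitely many chains of discs in $\mathcal O$ leading from this half-plane to $\Gamma$. The discs depend only on $(M,\kappa)$. We obtain

$$\sup_\Gamma|B_j|\le e^{C(1+R^2)}\eta^c.$$

By the residue theorem, $(2\pi\sqrt{-1})^{-1}\oint_\Gamma e^{\zeta\sigma}B_j(\zeta)\,d\zeta$ is exactly the part of $h_j(\sigma)$ contributed by $A_{12}\ge\kappa$. Hence

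$$|F_+(su)|\le e^{C(1+R^2+|s|^2)}\eta^c\qquad\text{for } s\in\mathbb C,\ |u-u_0|\le\kappa/(16M). \tag{S.5}$$

**Step 4. Return to real points.** Fix $L\ge0$ and consider $u\mapsto F_+(Lu)$. It satisfies (S.5) on the small ball about $u_0$. By (S.4), it is at most $e^{C(1+L^2)}$ on $|u-u_0|\le6$. The three-circles theorem on each complex line through $u_0$ bounds it by $e^{C(1+R^2+L^2)}\eta^c$ on $|u-u_0|\le3$. This ball contains the real unit disc.

Each Gaussian in the mixture has mass at most $2e^{R^2-L^2/(8M)}$ outside the disc of radius $L$. Therefore

$$\|F_+\|_1\le e^{C(1+R^2+L^2)}\eta^c+2e^{R^2-L^2/(8M)}.$$

Taking $L^2=\frac c{2C}\log(1/\eta)$ proves the lemma. ∎

**Lemma 7.** *Let $n\ge2$ and $\sigma>0$. Let $\nu$ be a compactly supported signed measure on $\mathbb R^n$, carried by a finite union $Z$ of proper linear subspaces. If $\int e^{-v\cdot x}\,d\nu(v)=0$ for all real $x$ with $|x|^2=\sigma$, then $\nu=0$.*

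**Proof.** The transform is entire. It vanishes on the real sphere, and hence on its complexification, the smooth connected quadric $x\cdot x=\sigma$. Its quotient by $x\cdot x-\sigma$ is therefore entire.

We use [14, Theorem 7.3.2]: for a compactly supported distribution $\nu$, the constant-coefficient equation $P(D)u=\nu$ has a compactly supported solution if and only if $\hat\nu/P$ is entire. Thus $\nu=(\Delta-\sigma)u$ with $u$ compactly supported. The operator $\Delta-\sigma$ has an integrable fundamental solution, and $u$ is its convolution with $\nu$. So $u\in L^1$.

Off $Z$, the function $u$ solves $(\Delta-\sigma)u=0$ and is real analytic. For $v\notin Z$, the ray $\{tv:t\ge1\}$ avoids $Z$ and leaves the support of $u$. Analytic continuation along the ray gives $u(v)=0$. Since $Z$ is a null set, $u=0$ and $\nu=0$. ∎

For the last lemma, fix a node $i$ and a population satisfying (A.1). Put $\Sigma=\Theta^{-1}$ and $\theta=\Theta e_i$. For a set $S\not\ni i$ with $|S|\le d$, put $U=\{i\}\cup S$, and let $\theta^S$ be column $i$ of $\Sigma_{UU}^{-1}$. We identify vectors on $U$ with their extensions by zero. Both $\theta$ and $\theta^S$ have norm at most $M$.

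For each size $|S|$, fix a finite continuous partition of unity $(\chi_a)$ on the ball of radius $M$ in $\mathbb R^{|S|+1}$. Index it by points $a$ of that ball, with $\chi_a$ supported within $\varepsilon/4$ of $a$. Let $N_0=N_0(d,M,\varepsilon)$ bound the number of these points.

**Lemma 8.** *Let the weights $w_S(\Theta)\ge0$ satisfy $1-\varepsilon/(8M)\le\sum_Sw_S\le1$, and suppose that $w_S>0$ implies $|\theta^S-\theta|\le\varepsilon/4$. Put $b_{S,a}=\mathbb E[w_S\chi_a(\theta^S)]$, and suppose that $\sum_{S,a}|\hat b_{S,a}-b_{S,a}|\le\varepsilon/(8M)$.*

*Give the vector $a$ on $\{i\}\cup S$ a probability proportional to $\max(\hat b_{S,a},0)$. The resulting distribution is within $\varepsilon$ of the distribution of $\theta$ in 1-Wasserstein distance.*

**Proof.** Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$, so that $|\varphi|\le M$ on all the vectors involved. Then

$$\Big|\mathbb E\varphi(\theta)-\sum_{S,a}b_{S,a}\varphi(a)\Big|\le\frac\varepsilon4+\frac\varepsilon4+\frac\varepsilon8.$$

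Replacing $b_{S,a}$ by $\max(\hat b_{S,a},0)$ changes the sum by at most $\varepsilon/8$. The resulting total mass is within $\varepsilon/(4M)$ of one, so normalizing changes the sum by at most $\varepsilon/4$. Kantorovich duality gives the claim. ∎
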